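# Distributed Low-Adaptive Submodular Maximization under a Knapsack Constraint

Claude

*Autonomous unpublished manuscript*

## Abstract

Dey, Chen and Kuhnle gave the first MapReduce (MR) algorithms with sublinear adaptivity for monotone submodular maximization under a cardinality constraint. Their ratios are $3/8-\varepsilon$ in two MR rounds and $1-1/e-\varepsilon$ in $O(1/\varepsilon)$ rounds. We improve both results and extend them to an arbitrary knapsack constraint. Our first algorithm, L-SUM, has ratio $0.56-\varepsilon$ in two rounds and places each input element on exactly one machine. The best published two-round ratio known to us is $0.545$, which requires unit costs, duplicated data and sequential local computation. Our second algorithm, G-SUM, has ratio $1-1/e-\varepsilon$ in $O(1/\sqrt\varepsilon)$ rounds from any initial partition. For fixed $\varepsilon$, both have adaptivity $O(\log n)$ and make a nearly linear number of queries.

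## 1 Introduction

Data summarization and influence maximization ask for a valuable subset of a large collection, subject to a budget. The value is usually a monotone submodular function $f:2^{\mathcal N}\to\mathbb R_+$. This means that the gain $\Delta(W\mid S)=f(S\cup W)-f(S)$ is nonnegative and does not increase as $S$ grows. Given costs $c(x)\in(0,1]$ on the $n$ elements of $\mathcal N$, we seek

$$O\in\arg\max\{f(S):c(S)\le1\},\qquad \mathrm{OPT}=f(O).$$

Let $k$ be the largest size of a feasible set. The cardinality constraint is the case $c\equiv1/k$.

The data is spread over $\ell$ machines with memory $O(\Psi)$ each, where $\Psi=n/\ell$ (Appendix A). As in [2], the final computation on the primary machine counts as a round. The "single MR round" of [1] is therefore two rounds here.

**Issue 1. Parallel algorithms have weaker ratios.** With sequential local computation, two rounds give ratio $1/2$ [6] or $0.545$ [5]. With sublinear adaptivity, R-DASH and T-DASH give $0.316$ and $0.375$ [1, 2]. Approaching $1-1/e$ takes $O(1/\varepsilon)$ rounds in both settings [1, 4, 6].

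**Issue 2. The better ratios use duplication.** T-DASH and the algorithms of [5, 6] all start with some elements on several machines. Removing duplication is left open in [1].

**Issue 3. Elements have different costs.** The DASH algorithms and those of [5, 6] assume unit costs. RandGreeDi [3] allows a knapsack, but guarantees only half of the greedy ratio. The low-adaptive knapsack algorithms of [7, 8] are centralized. In the related one-pass streaming model, the knapsack ratio was raised to the cardinality ratio only recently [9].

**Table 1.** Ratios omit $-\varepsilon$, and adaptivity is for fixed $\varepsilon$.

| Reference | Constraint | Ratio | MR rounds | Adaptivity | Initial placement |
|---|---|---|---|---|---|
| RandGreeDi [3] | knapsack | half of greedy | 2 | sequential | random partition |
| Liu–Vondrák [6] | cardinality | 0.5 | 2 | sequential | shared sample |
| Mirrokni–Zadimoghaddam [5] | cardinality | 0.545 | 2 | sequential | with copies |
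| R-DASH [1] | cardinality | 0.316 | 2 | $O(\log k\log n)$ | random partition |
| T-DASH [1] | cardinality | 0.375 | 2 | $O(\log n)$ | with copies |
| **L-SUM** | **knapsack** | **0.560** | 2 | $O(\log n)$ | random partition |
| G-DASH [1] | cardinality | $1-1/e$ | $O(1/\varepsilon)$ | $O(\log k\log n)$ | redrawn each round |
| **G-SUM** | **knapsack** | $1-1/e$ | $O(1/\sqrt\varepsilon)$ | $O(\log n)$ | any partition |

**Technical Challenges.** The analysis in [1] requires the local algorithm to be consistent under insertion of rejected elements. This limits the procedures a machine can run. A knapsack adds a second difficulty. An optimal solution may exhaust the budget, so costs cannot be rounded, and a machine cannot send a summary for every possible division of the budget.

**Question.** Can a low-adaptive algorithm without duplication surpass the published sequential ratios, even with arbitrary costs?

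**Contributions.**

- Section 2 gives a low-adaptive summary made of constantly many sets and tests. Any feasible set that triggers no test can be imitated from the summary at no greater cost. Few elements trigger a test, and consistency is not needed.
- Theorem 1 combines these summaries with local search to obtain $0.56-\varepsilon$ in two rounds, which answers the question.
- Theorem 2 combines them with a reordered continuous greedy process to obtain $1-1/e-\varepsilon$ in $O(1/\sqrt\varepsilon)$ rounds.

Several ingredients come from earlier work.

- Filtering against a solution computed on a sample is from [6, 10], and our counting argument is the Occam bound [11].
- The density procedure adapts those of [8, 12].
- Separating the most valuable items of a knapsack solution is from [13].
- Guessing an item's gain and choosing the cheapest item with that gain is from [14].
- Splitting $O$ into received and rejected elements, and completing a local solution greedily, follows [5].
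- We use continuous greedy [15] and a non-oblivious potential of the kind introduced for this problem by Filmus and Ward [16].

## 2 Low-Adaptive Summary Procedures

Assume $f(\emptyset)=0$. In the analysis we scale so that $\mathrm{OPT}=1$; the algorithms do not know OPT. Fix $\delta=\mathrm{poly}(\varepsilon)\le1/4$ with $1/\delta$ an integer, and let $s=\delta^{-3}+\delta^{-1}$. Constants in $O(\delta)$ are absolute, while $O_\varepsilon(\cdot)$ hides a factor $\exp(\mathrm{poly}(1/\varepsilon))$.

A *block* is a feasible set. A *gain function* has the form $g(W)=\mathbb E\,\Delta(W\mid R)$ for a random set $R$. It is monotone and submodular, its marginals satisfy $g(x\mid Y)\le\Delta(x\mid Y)$, and it is at most 1 on blocks. Our sets $R$ take $O_\varepsilon(1)$ values, so evaluating $g$ takes one batch of $O_\varepsilon(1)$ queries.

### 2.1 Low-Adaptive Density (LAD) Algorithm

**Algorithm 1: LAD$(g,A,\theta,\beta)$**, for a target $\theta>0$ and a budget $0<\beta\le1/2$.

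1. Set $\gamma=\delta/11$, $\tau=\theta/\beta$ and $Y=\{x\in A:c(x)\le\gamma\beta/n\}$.
2. Let $V=\{x\in A:c(x)\le\delta\beta,\ g(x\mid Y)\ge\tau c(x)\}$. If $V=\emptyset$ or $c(Y)\ge\beta$, return $Y$.
3. Draw $v_1,v_2,\dots$ independently and uniformly from $V$. Put $Y_i=Y\cup\{v_1,\dots,v_i\}$. Stop at the first index $i_0$ with $c(Y_{i_0})\ge\beta$ or $V\subseteq Y_{i_0}$.
4. In parallel, compute $V_i=\{x\in V:g(x\mid Y_i)\ge\tau c(x)\}$ for all $i\le i_0$ of the form $\lfloor(1+\gamma)^j\rfloor$, $j\ge0$.
5. Take the first such $i$ with $c(V_i)\le(1-\gamma)c(V)$, or $i=i_0$ if there is none. Set $Y=Y_i$ and go to Step 2.

**Lemma 1.** LAD uses $O(\delta^{-1}\log(n/\delta))$ adaptive rounds and returns a block $Y\subseteq A$ with $c(Y)\le(1+\delta)\beta$. With probability at least $1/2$, it ends in one of two ways.

- *Success:* $g(Y)\ge(1-\delta)\theta$.
- *Certificate:* $g(Y)<(1-\delta)\theta$, and $A$ is disjoint from
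$$\{x\in\mathcal N:c(x)\le\delta\beta,\ g(x\mid Y)\ge\theta c(x)/\beta\}.\tag{1}$$

The proof is in Appendix C. Both outcomes can be checked. Each call below runs $O_\varepsilon(\log n)$ copies in parallel and takes the first copy with one of these outcomes. Then all calls end properly with probability at least $1-\delta/n$. Otherwise the algorithm aborts.

### 2.2 Low-Adaptive Summary (LAS) Algorithm

LAS returns blocks and *tests*. A test is a subset of $\mathcal N$ described by a condition that any machine can check for its own elements. An element is *missed* if it belongs to a returned test.

**Algorithm 2: LAS$(g,A)$.**

1. If $g$ vanishes on $A$, return the block $\emptyset$ and the test $\{x:g(x)>0\}$.
2. For each level $\theta=(1+\delta)^i$, $i\in\mathbb Z$, do the following in parallel.
   - Let $x_\theta$ be a cheapest element of $A$ with $g(x_\theta)\ge\theta$. Record the block $\{x_\theta\}$ and the test $\{x:g(x)\ge\theta,\ c(x)<c(x_\theta)\}$. If no such element exists, record only the test $\{x:g(x)\ge\theta\}$.
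   - Run LAD for the budgets $\beta=\frac12(1+\delta)^{-j}$, $j\ge0$. Record the block of the smallest successful budget, and the test (1) of the next smaller budget. If none succeeds, record only the test (1) for $\beta=1/2$.
3. Let $\theta^*$ be the largest level that recorded a block. Keep the levels in $[\delta^4\theta^*,(1+\delta)\theta^*]$. Return their blocks and tests, together with the block $\emptyset$.

There are $O(\delta^{-2})$ returned blocks and tests, and every test is disjoint from $A$. Appendix D shows that only $O(\delta^{-2}\log^2(n/\delta))$ of the LAD calls need to be executed. LAS therefore takes $O(\delta^{-1}\log(n/\delta))$ adaptive rounds and $O_\varepsilon(|A|\,\mathrm{polylog}\,n)$ expected queries.

**Lemma 2.** Every feasible set $Z$ has budgets $b_1,\dots,b_s\ge0$, with sum at most $c(Z)$, that satisfy the following for all $g$ and $A$. If LAS$(g,A)$ misses no element of $Z$, then it returns blocks $Y_1,\dots,Y_s$, not necessarily distinct, with
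$$c(Y_j)\le b_j\ \text{ for all }j,\qquad\sum_jg(Y_j)\ge g(Z)-O(\delta).$$

The proof is in Appendix D. The budgets do not depend on $g$ or $A$. This lets us combine many summaries and still round to an exactly feasible set.

### 2.3 States and Trees

A *state* $\mu$ is a nonnegative vector indexed by blocks. Let $R(\mu)$ be the union obtained by including each block $Y$ independently with probability $1-e^{-\mu(Y)}$.

A *move* is a sum $\nu=\sum_{j=1}^s\mathbf 1_{Y_j}$ of unit vectors. It is a *$Z$-move* if its blocks respect the budgets of $Z$ from Lemma 2. A *$Z$-mixture* is a convex combination of $Z$-moves.

Our algorithms grow trees of states. To expand a state $\mu$ *over $A$*, run LAS$(g_\mu,A)$ and create one child for every move made of returned blocks. All states at one depth are expanded in parallel. The depth is always $\mathrm{poly}(1/\delta)$, so a tree has $O_\varepsilon(1)$ states and takes $\mathrm{poly}(1/\varepsilon)\log n$ adaptive rounds.

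A *greedy tree* has a base set $U$ and a step size $\eta\le\delta/s^2$. Its root is $0$, the children of $\mu$ have the form $\mu+\eta\nu$, and
$$F(\mu)=\mathbb Ef(U\cup R(\mu)),\qquad g_\mu(W)=\mathbb E\Delta(W\mid U\cup R(\mu)).$$
Section 3 defines a second kind of tree. The next three lemmas are proved in Appendices B and D.

**Lemma 3.** If the expansion of $\mu$ in a greedy tree misses no element of a feasible set $Z$, then it creates a child by a $Z$-move $\nu$ with
$$F(\mu+\eta\nu)-F(\mu)\ge\eta\,(g_\mu(Z)-O(\delta)).$$

**Lemma 4.** Let $\mu=\sum_i\mu_i$, where each $\mu_i$ is a $Z_i$-mixture, and let $\psi$ be monotone submodular. Then some union $S$ of blocks in the support of $\mu$ has $c(S)\le\sum_ic(Z_i)$ and $\psi(S)\ge\mathbb E\psi(R(\mu))$.

**Lemma 5.** Let $A_0$ contain each element independently with probability $q$. With probability at least $1-\delta/n^2$, every test returned while growing our trees over supersets of $A_0$ has $O_\varepsilon(q^{-1}k\log n)$ elements.

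## 3 A Two-Round Algorithm

**Motivation.** The primary machine will receive some optimal elements that the other machines have not seen. Can a machine prepare a solution that combines well with them?

### 3.1 Local-Search Summaries (L-SUM)

Let $T=2.6650\ldots$ be the positive root of $(e-2)(T^2-2)=T+1$, and put $B=T^2-2$. Then
$$\frac{B}{1+T+2B}=\frac1e,\qquad\rho:=\frac{T+B}{1+T+2B}=\frac{T+2}{2T+3}=0.56002\ldots\tag{2}$$
Let $\omega=(\mathbf 1_{[0,T]}+B\,\mathbf 1_{[0,1]})/(T+B)$, which is a probability density, and let $\eta=\delta/s^2$.

The *local-search tree* has root $s\mathbf 1_\emptyset$ and depth $s/(\eta\delta)$. The children of $\mu$ have the form $(1-\eta)\mu+\eta\nu$, and its gain function is
$$g_\mu(W)=\int_0^T\omega(t)\,\mathbb E\Delta(W\mid R(t\mu))\,dt.$$

**Description.** Each machine divides its own data into bins and tests all of its elements against every bin. This takes the place of duplication.

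**Algorithm 3: L-SUM.**

1. Assign each element to a uniformly random machine, and within it to one of $1/\delta$ uniformly random bins. Call the first bin of machine 1 the *reference bin*.
2. *Round 1.* Each machine grows a local-search tree over each of its bins. It sends to the primary machine those of its own elements that are missed in any of these trees.
3. Machine 1 also sends, for each state in the tree of the reference bin, every feasible union $U$ of blocks in the support of that state.
4. *Round 2.* Let $P$ be the set sent in Step 2. For every received $U$, grow a greedy tree over $P$ with base $U$ and depth $1/\eta$.
5. Return the best feasible set that consists of some $U$ and blocks from the support of one leaf of its tree.

**Theorem 1.** For every $\varepsilon\in(0,1)$ there is $C_\varepsilon=\exp(\mathrm{poly}(1/\varepsilon))$ such that the following holds whenever $\Psi\ge C_\varepsilon k\ell\log n$. L-SUM returns a feasible set $S$ in two MR rounds, without duplicating the input, and
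$$\mathbb E[f(S)]\ge(\rho-\varepsilon)\,\mathrm{OPT}.$$
It uses $\mathrm{poly}(1/\varepsilon)\log n$ adaptive rounds and $O_\varepsilon(n\,\mathrm{polylog}\,n)$ expected queries.

**Overview of Proof.** Almost every optimal element either reaches the primary machine or can be imitated from the reference bin. Local search finds a nearly stationary mixture for the elements of the second kind. The density $\omega$ turns stationarity into a bound on exactly the quantity that greedy completion attains.

**Proof.** *Step 1: few optimal elements are lost.* Let $Z_1=O\cap P$. Let $Z_2$ consist of the elements of $O\setminus P$ that are not missed in the reference tree. Put $\zeta=f(Z_1\cup Z_2)$. For this step, a tree that aborts is considered to miss nothing.

Fix $o\in O$ and condition on its bin. If $o$ is on machine 1, then $o\in Z_1\cup Z_2$. Otherwise, consider the reference bin and the other $1/\delta-1$ bins on the machine of $o$. These $1/\delta$ bins are exchangeable. If $o\notin Z_1\cup Z_2$, then the reference bin is the only one of them whose tree misses $o$. This has probability at most $\delta$.

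Order $O$ arbitrarily. Submodularity gives $\zeta\ge\sum_{o\in Z_1\cup Z_2}\Delta(o\mid O_{<o})$, so
$$\mathbb E\zeta\ge1-\delta.\tag{3}$$
In Steps 2–4 we fix an execution that does not abort.

*Step 2: a nearly stationary mixture.* Define
$$\Phi(\mu)=\int_0^T\frac{\omega(t)}t\,\mathbb Ef(R(t\mu))\,dt.$$
States of the local-search tree have total mass $s$. Hence $\mathbb Ef(R(t\mu))\le ts$ and $0\le\Phi\le s$. By Appendix B, $\partial_Y\Phi(\mu)=g_\mu(Y)$, and all second partial derivatives lie in $[-3,0]$.

Follow the path in the reference tree that always takes the $Z_2$-move $\nu$ given by Lemma 2. Every state on this path is a $Z_2$-mixture. Since $\|\nu-\mu\|_1\le2s$, each step increases $\Phi$ by at least
$$\eta\Big(g_\mu(Z_2)-O(\delta)-\sum_Y\mu(Y)g_\mu(Y)\Big)-6\eta^2s^2.$$
The path has $s/(\eta\delta)$ steps, so one of them increases $\Phi$ by at most $\eta\delta$. The state $\mu$ before that step satisfies
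$$\sum_Y\mu(Y)g_\mu(Y)\ge g_\mu(Z_2)-O(\delta).\tag{4}$$

*Step 3: the value of this mixture.* Put
$$a(t)=\mathbb Ef(R(t\mu)),\qquad u(t)=\mathbb Ef(Z_1\cup R(t\mu)).$$
The left side of (4) is $\int\omega a'=(a(T)+Ba(1))/(T+B)$. For every set $R$,
$$\Delta(Z_2\mid R)\ge\Delta(Z_2\mid Z_1\cup R)\ge\zeta-f(Z_1\cup R).$$
Thus $g_\mu(Z_2)\ge\zeta-\int\omega u$. Using also $a(T)\le u(T)$, we obtain from (4) that
$$Ba(1)+u(T)+\int_0^Tu+B\int_0^1u\ge(T+B)\zeta-O(\delta).$$

The function $u$ is concave by Appendix B, so $u(t)\le u(1)+u'(1)(t-1)$. After this substitution, the coefficient of $u'(1)$ is
$$(T-1)+(T^2/2-T)-B/2=0.$$
Therefore $Ba(1)+(1+T+B)u(1)\ge(T+B)\zeta-O(\delta)$. By (2), this says that $\mathbb E\psi(R(\mu))\ge\rho\zeta-O(\delta)$, where
$$\psi(W)=\tfrac1ef(W)+\big(1-\tfrac1e\big)f(W\cup Z_1).$$
Lemma 4 gives a union $U$ of blocks of $\mu$ with $c(U)\le c(Z_2)$ and $\psi(U)\ge\rho\zeta-O(\delta)$. Machine 1 sends this set.

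*Step 4: completion.* Consider the greedy tree with base $U$. It misses no element of $Z_1$, because $Z_1\subseteq P$. At each of its states $\sigma$ we have $g_\sigma(Z_1)\ge f(U\cup Z_1)-F(\sigma)$. Applying Lemma 3 for $1/\eta$ steps leads to a leaf $\sigma$ that is a $Z_1$-mixture and satisfies
$$f(U\cup Z_1)-F(\sigma)\le(1-\eta)^{1/\eta}\big(f(U\cup Z_1)-f(U)\big)+O(\delta).$$
Hence $F(\sigma)\ge\psi(U)-O(\delta)$. Now apply Lemma 4 to $f(U\cup\cdot)$. It gives a candidate of cost at most $c(Z_1)+c(Z_2)\le1$ and value at least $\rho\zeta-O(\delta)$.

*Step 5: resources.* A bin is a sample of rate $\delta/\ell$. By Lemma 5, its tree misses $O_\varepsilon(k\ell\log n)$ elements of $\mathcal N$. Given the bin and its tree, each missed element lies on the same machine as the bin independently with probability at most $1/\ell$.

By Chernoff and union bounds, except with probability $O(\delta/n)$, every machine holds $O(\Psi)$ elements and sends $O_\varepsilon(k\log n)$. The messages then fit on the primary machine. The algorithm aborts if a capacity is exceeded.

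Together with (3), this gives $\mathbb Ef(S)\ge\rho-O(\delta)$. Take $\delta$ to be a sufficiently small multiple of $\varepsilon$. The adaptivity and query bounds follow from Section 2, because the bins partition $\mathcal N$ and each element faces $O_\varepsilon(1)$ tests. ∎

## 4 A Multi-Round Algorithm

**Motivation.** An element that has reached the primary machine is never missed again. G-DASH uses this fact to lose $O(1/r)$ in $r$ stages. Can the loss be made quadratically small?

### 4.1 Greedy Summaries (G-SUM)

**Description.** The primary machine grows one greedy tree with empty base. Between stages it collects the missed elements. Set $r=\lceil\varepsilon^{-1/2}\rceil$, $m=s^2/\delta$ and $\eta=1/(rm)$.

**Algorithm 4: G-SUM.**

1. Send each element to the primary machine independently with probability $1/\ell$. Call the resulting set $A_0$.
2. For $j=0,\dots,r$, do the following.
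   - Extend the tree over $A_j$. Increase its depth by $m$ if $j=0$, by $(r+1)m$ if $0<j<r$, and by $rm$ if $j=r$.
   - Let $M_j$ be the union of the tests of this stage. If $j<r$, broadcast these tests, collect $M_j$, and set $A_{j+1}=A_j\cup M_j$.
3. Return the best feasible union of blocks from the support of one leaf.

**Theorem 2.** Suppose $\Psi\ge C_\varepsilon k\ell\log n$ for a suitable $C_\varepsilon=\exp(\mathrm{poly}(1/\varepsilon))$. From any initial partition, G-SUM returns a feasible set $S$ in $2\lceil\varepsilon^{-1/2}\rceil+2$ MR rounds, with
$$\mathbb E[f(S)]\ge(1-1/e-\varepsilon)\,\mathrm{OPT}.$$
It uses $\mathrm{poly}(1/\varepsilon)\log n$ adaptive rounds and $O_\varepsilon(n\,\mathrm{polylog}\,n)$ expected queries.

**Overview of Proof.** The optimal elements missed in stage $j$ can still be imitated in stage $j-1$. One branch of the tree makes their moves a stage early. The early gain cancels the first-order loss.

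**Proof.** Stage $j$ runs in MR round $2j+2$. Its tests are described by $O_\varepsilon(k)$ elements and numbers. By Lemma 5 and a Chernoff bound, except with probability $O(\delta/n)$, we have $|A_0|=O(\Psi)$ and $\sum_j|M_j|=O_\varepsilon(k\ell\log n)$. With Section 2, this proves the resource bounds. Fix an execution that does not abort.

The sets $M_j$ are pairwise disjoint, since $M_j\cap A_j=\emptyset$. Let $O_j=O\cap M_j$ for $1\le j\le r$, and let $O_0$ be the rest of $O$. We choose a path by Lemma 3. For each $j=1,\dots,r$, it makes two groups of moves:

- At the end of stage $j-1$, it makes $m$ consecutive $O_j$-moves.
- At the start of stage $j$, it makes $m$ *sweeps*. A sweep has one $O_i$-move for each $i\in\{0,\dots,r\}\setminus\{j\}$.

No part is missed in a stage in which it is used. Each part receives $rm=1/\eta$ moves, so the final state is a sum of one $O_i$-mixture for each $i$.

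Let $D=1-F$ denote the deficit. Let $D_j$ be its value after the sweeps of stage $j$, with $D_0=1$. Let $\sigma$ be the state just before those sweeps, and put
$$w_j=\mathbb E\Delta\big(O_j\mid(O\setminus O_j)\cup R(\sigma)\big).$$
By submodularity, $\sum_jw_j\le\sum_j\Delta(O_j\mid O\setminus O_j)\le1$.

Gains do not increase along the path. During the $m$ early moves we therefore have $g_\mu(O_j)\ge w_j$. These moves reduce the deficit by at least $w_j/r-O(\delta)$.

At every state $\mu\ge\sigma$ we have $g_\mu(O\setminus O_j)\ge1-F(\mu)-w_j$. Suppose a sweep changes the deficit from $D$ to $D'$. Bound each gain in Lemma 3 from below by its value at the end of the sweep, and use subadditivity. This gives
$$D-D'\ge\eta\,(D'-w_j-O(r\delta)),$$
or equivalently $D'-w_j\le(D-w_j)/(1+\eta)+O(\eta r\delta)$.

Let $\lambda=(1+\eta)^{-m}\ge e^{-1/r}$. Combining the early moves with the $m$ sweeps,
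$$D_j\le\lambda D_{j-1}+w_j\big(1-\lambda(1+1/r)\big)+O(\delta)\le\lambda D_{j-1}+\frac{w_j}{2r^2}+O(\delta).$$
The last step uses $1-e^{-x}(1+x)\le x^2/2$ for $x\ge0$. Since $\lambda^r\le(1+\eta)/e$, it follows that
$$D_r\le\frac1e+\frac1{2r^2}+O(r\delta).$$
Lemma 4 gives a candidate of cost at most $c(O)$ and value at least $1-D_r$. Taking $\delta$ to be a sufficiently small multiple of $\varepsilon^2$ completes the proof. ∎

## 5 Conclusion

Logarithmic adaptivity is compatible with ratio $0.56-\varepsilon$ in two MR rounds and with ratio $1-1/e-\varepsilon$ in $O(1/\sqrt\varepsilon)$ rounds, for arbitrary costs. The two-round result also removes the duplication used by T-DASH.

The results are theoretical. Queries and messages depend exponentially on $\mathrm{poly}(1/\varepsilon)$, whereas the dependence in [1] is polynomial. The memory condition has a factor $\log n$, where T-DASH has $\log k$ and R-DASH and G-DASH have none. We report no experiments and prove no lower bounds.

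## A MapReduce Model

Each machine holds $O(\Psi)$ elements and may query $f$ on subsets of the elements it holds. A round consists of local computation followed by communication, in which a machine sends and receives $O(\Psi)$ elements and numbers. Arithmetic is exact. Adaptivity is the number of sequential batches of queries in the whole execution.

## B Poisson Extension of a Submodular Function

For any set function $\psi$, differentiating the inclusion probability of $Y$ gives
$$\partial_Y\,\mathbb E\psi(R(\mu))=\mathbb E[\psi(R(\mu)\cup Y)-\psi(R(\mu))].$$
Applying this twice, the second partial derivative in $Y,Y'$ is
$$\mathbb E[\psi(R\cup Y\cup Y')-\psi(R\cup Y')-\psi(R\cup Y)+\psi(R)].$$
For $\psi=f(U\cup\cdot)$, this lies in $[-f(Y),0]\subseteq[-1,0]$. In particular, $t\mapsto\mathbb E\psi(R(t\mu))$ is concave.

**Proof of Lemma 3.** Take the move from Lemma 2. It has mass $s$, so by Taylor's theorem the increase is at least $\eta\sum_jg_\mu(Y_j)-\eta^2s^2/2$. Now use $\eta s^2\le\delta$. ∎

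**Proof of Lemma 4.** A $Z_i$-mixture is a sum of $s$ probability distributions, the $j$th of which is supported on blocks within the $j$th budget of $Z_i$. The set $R(\mu)$ can be generated by taking an independent Poisson(1) number of independent draws from each of these distributions.

Fix all draws except those from one distribution. By submodularity, the expected value of $\psi$ is a concave function of the number of draws from that distribution. By Jensen's inequality, taking exactly one draw does not decrease the expectation.

Make this replacement for each distribution in turn. Every outcome now has cost at most $\sum_ic(Z_i)$, and some outcome attains at least the mean. ∎

## C Analysis of LAD

**Proof of Lemma 1.** Every added element costs at most $\delta\beta$, so $c(Y)\le(1+\delta)\beta\le1$. Each iteration either ends the procedure or reduces $c(V)$ by a factor $1-\gamma$. Initially $c(V)\le n\beta$, and every element of $V$ costs more than $\gamma\beta/n$. This proves the round bound. An iteration tests $O(\gamma^{-1}\log n)$ prefixes in expectation, by the coupon collector bound on $i_0$.

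Consider one iteration. Put $V_0=V$ and $\bar c=c(V)/|V|$, and extend the draws to an infinite sequence. Let $J$ be the first index with $c(V_J)\le(1-\gamma)c(V)$ or $J=i_0$. This is a stopping time with finite mean. The sets $V_i$ decrease, so the accepted prefix has length between $J$ and $(1+\gamma)J$.

Call draw $i$ *good* if $i\le J$ and $v_i\in V_{i-1}$. On the event $i\le J$ we have $c(V_{i-1})>(1-\gamma)c(V)$. Summing conditional expectations gives three bounds.

- The good draws have expected cost at least $(1-\gamma)\bar c\,\mathbb EJ$.
- The other draws up to $J$ have expected cost at most $\gamma\bar c\,\mathbb EJ$.
- The accepted draws after $J$ have expected cost at most $\gamma\bar c\,\mathbb EJ$.

Good draws are distinct new elements of $Y$, so their total cost over all iterations is at most $2\beta$. All other accepted draws therefore have expected total cost at most $\frac{2\gamma}{1-\gamma}\cdot2\beta\le5\gamma\beta$. By Markov's inequality, their cost is at most $10\gamma\beta$ with probability at least $1/2$.

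The initial set costs at most $\gamma\beta$, and each good draw $x$ gains at least $\tau c(x)$. On this event, then,
$$g(Y)\ge\tau\,(c(Y)-\delta\beta).$$
If $c(Y)\ge\beta$, the call is a success. Otherwise it ends with $V=\emptyset$, and is a success or a certificate. ∎

## D Analysis of LAS

**The calls that must be executed.** Let $v=\max_{x\in A}g(x)>0$. Every level up to $v$ records a block, and no level above $2nv$ does. So only levels in $[\delta^4v/2,\,4nv]$ matter.

For a level $\theta$, let $c^*$ be the least cost such that $g(\{x\in A:c(x)\le c^*\})\ge(1-\delta)\theta$, or $\infty$ if there is none. One batch of prefix queries finds $c^*$. A budget $\beta<c^*$ cannot succeed. A budget $\beta\ge nc^*/\gamma$ succeeds because of Step 1 of LAD. It suffices to run the grid points between these bounds, the adjacent grid points, and $\beta=1/2$.

**Proof of Lemma 2.** *The budgets.* Order $Z$ greedily by marginal value under $f$. Let $H$ be its first $\delta^{-3}$ elements, or all of $Z$ if it is smaller. Then $\Delta(x\mid H)\le\delta^3$ for all $x\in Z\setminus H$. Put
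$$b=c(Z\setminus H),\qquad Q=\{x\in Z\setminus H:c(x)\le\delta^2b/2\}.$$
At most $2\delta^{-2}$ elements of $Z$ lie outside $H\cup Q$. Hence every gain function satisfies
$$g(H\cup Q)\ge g(Z)-2\delta.\tag{5}$$
Create one slot with budget $c(o)$ for each $o\in H$. If $b>0$, create also $1/\delta$ slots with budget $\delta b$ each. Pad the list to length $s$ with zero budgets, which will be filled by $\emptyset$.

*Filling the slots.* If LAS stops in Step 1, then $g(Z)=0$ and there is nothing to prove. Otherwise, give the slot of $o\in H$ the *demand* $d=g(o)$. Give each slot of budget $\delta b$ the demand $d=\delta g(Q)/(1+4\delta)$.

We claim that every kept level $\theta\le d$ has a block within the slot's budget and with gain at least $(1-\delta)\theta$.

For the slot of $o$, the element $o$ has $g(o)\ge\theta$ and is not missed. So $x_\theta$ exists and $c(x_\theta)\le c(o)$.

For a slot of budget $\delta b$, let $\beta^*$ be the largest grid point with $(1+\delta)\beta^*\le\delta b$. Then
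$$\beta^*\ge\delta b/(1+\delta)^2\ge\delta b/2.$$
If some budget up to $\beta^*$ succeeds, the recorded block proves the claim. Otherwise the recorded test (1) comes from a certificate $Y$ with budget $\beta\ge\beta^*$. Every element of $Q$ costs at most $\delta\beta$ and is not missed. Therefore
$$g(Q)\le g(Y)+\sum_{x\in Q}g(x\mid Y)<\theta+\frac{\theta b}{\beta^*}\le\frac{(1+4\delta)\theta}{\delta}.$$
This contradicts $\theta\le d$, and the claim follows.

The highest kept level records no block, so by the claim it exceeds $d$. The lowest kept level is at most $4\delta^4$, because $\theta^*\le1/(1-\delta)$. Thus either $d<4\delta^4$ and we use $\emptyset$, or some kept level lies in $(d/(1+\delta),d]$. In both cases the slot gets a block with gain at least $(1-2\delta)d-4\delta^4$.

By subadditivity, the demands sum to at least $g(H\cup Q)/(1+4\delta)$. Sum over the $s\le2\delta^{-3}$ slots, and apply (5) and $g(Z)\le1$. ∎

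**Proof of Lemma 5.** There are at most $(n+1)^k$ blocks. A gain function in one of our trees is determined by the kind of tree and a list of $\mathrm{poly}(1/\delta)$ blocks. Given this function and one further block, a test is determined by its form and at most two thresholds. Each threshold cuts a fixed ordering of $\mathcal N$ in one of at most $n+1$ ways.

All possible tests therefore belong to a family $\mathcal T$ that does not depend on $A_0$ and has $\ln|\mathcal T|=O_\varepsilon(k\log n)$. A fixed set of size at least $q^{-1}\ln(n^2|\mathcal T|/\delta)$ avoids $A_0$ with probability at most $\delta/(n^2|\mathcal T|)$. Every returned test avoids $A_0$, so a union bound over $\mathcal T$ finishes the proof. ∎
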